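# Exact Sampling for the Lower Tail of the Extremal Eigenvalue of the $\beta$-Jacobi Ensemble

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the $\beta$-Jacobi ensemble with $n$ eigenvalues and parameters $p_1,p_2\ge n$, conditioned on its largest eigenvalue lying below $x$. An explicit flow carries an unconditioned ensemble to an importance sampling measure for this event. Fix $\beta>0$, and suppose that the probability $P$ of the event is below a constant depending only on $\beta$. We prove that the density of the conditional law with respect to this measure is everywhere at most $1+C_\beta/\sqrt{\log(1/P)}$. No further relation between $n,p_1,p_2$ and $x$ is assumed. For every $x\in(0,1)$, we obtain an exact sample of the conditional law, to $m$ binary digits, in an expected number $C_\beta\, n\,(m+\log(p_1+p_2))^{C}$ of real arithmetic operations. For the rare events above, the flow also gives an unbiased estimator and an explicit approximation of $P$, both with uniformly vanishing relative error.

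**AMS Classification Subjects 2020:** 60B20, 60F10, 65C05

## 1. Introduction

The largest eigenvalue of a MANOVA matrix is Roy's statistic. Its null distribution is needed in canonical correlation analysis, in multivariate regression and in the comparison of covariance matrices (Johnstone [13]). For real, complex and quaternion Gaussian data, the eigenvalues form the $\beta$-Jacobi ensemble with $\beta=1,2,4$. For general $\beta>0$ the ensemble is a log-gas at inverse temperature $\beta$. The tridiagonal model of Killip and Nenciu [14] makes it cheap to simulate, but a rare event will almost never appear in such a simulation.

Jiang, Leder and Xu [12] developed importance sampling for the extremal eigenvalues of the $\beta$-Laguerre ensemble. Ma and Wang [17, 18] did so for the upper tail of the largest $\beta$-Jacobi eigenvalue. In [18] they show that their sampling measure approaches the conditional law in total variation, under assumptions which include $\beta np_1^2\ll p_2$ and $(\beta n)^5\ll(\beta p_1)^3$. These constructions add one outlier to a typical configuration.

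The lower tail of the largest eigenvalue needs a different idea. The threshold acts as a wall and the whole spectrum is compressed (Dean and Majumdar [8]; Ramli, Katzav and Pérez Castillo [20]). Large deviations have speed $\beta n^2$ (Wang and Zeng [23]). Borot and Guionnet [6] give expansions for a non-critical wall. Duan [10] and Liu and Zhang [15] treat walls approaching the edge, in Gaussian and Laguerre ensembles respectively, and obtain the left tail of the Tracy–Widom $\beta$ law predicted in [5].

Much less is available for sampling the compressed spectrum. The simulations in [5, 23] use Metropolis chains, and Gautier, Bardenet and Valko [11] propose a Gibbs sampler for the related case of polynomial potentials. General log-concave samplers [16] are approximate and have a cost of higher polynomial order. The constructions closest to ours are the transport maps of Bekerman, Figalli and Guionnet [3] and the change of variables of Shcherbina [21]. They compare non-critical ensembles with smooth potentials, and in [3] the error is controlled in total variation. Such control bounds neither the variance of an importance weight nor its maximum, which is what rejection sampling needs.

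To fix notation, let $\theta=\beta/2$, $p=p_1+p_2$ and $r_i=\theta(p_i-n+1)$. For real $p_1,p_2>n-1$, the ensemble $\mathcal J_n(p_1,p_2)$ has density
$$
f_n^{p_1,p_2}(\lambda)=C_n^{p_1,p_2}\prod_{i<j}|\lambda_i-\lambda_j|^\beta\prod_{i=1}^n\lambda_i^{r_1-1}(1-\lambda_i)^{r_2-1}
\tag{1.1}
$$
on $[0,1]^n$. By Selberg's integral,
$$
C_n^{p_1,p_2}=\prod_{j=1}^n\frac{\Gamma(1+\theta)\,\Gamma(\theta(p-n+j))}{\Gamma(1+\theta j)\,\Gamma(\theta(p_1-n+j))\,\Gamma(\theta(p_2-n+j))}.
\tag{1.2}
$$
The ensemble to be conditioned always has $p_1,p_2\ge n$. We write $f$ for its density, $\lambda_{(n)}$ for its largest eigenvalue, and $P(x)=\mathbb P(\lambda_{(n)}<x)$.

We show that, for fixed $\beta$, the law conditioned on $\{\lambda_{(n)}<x\}$ can be sampled exactly in nearly linear time, uniformly in $x$. We start with a wall at $0$, where the rescaled conditional law is again a Jacobi ensemble, and move the wall to $x$ while the eigenvalues follow a vector field. The main step is to choose this field so that the importance weight is bounded, at every configuration, by almost its mean.

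## 2. Tail Probability Estimation

Throughout, $C,c$ denote positive absolute constants, and $\asymp$ means equality up to such constants. The constants $C_\beta,c_\beta$ depend only on $\beta$. Put
$$
\sigma=1+1/\theta,\qquad B=\theta\sigma^3\asymp\beta+\beta^{-2}.
$$

### 2.1. Basic importance sampling

Let $L_x^*=\mathbb P(\,\cdot\mid\lambda_{(n)}<x)$, with expectation $\mathbb E_x$. If $L$ is a probability measure on $[0,x]^n$ with an almost everywhere positive density $g$, then $F=f/g$ is an unbiased estimator of $P(x)$ under $L$, and $F/P(x)=\mathrm dL_x^*/\mathrm dL$.

A family of estimators is strongly efficient if $\mathbb E^L[F^2]/P(x)^2$ is bounded. It has vanishing relative error if this ratio tends to $1$; see [1]. We seek the stronger property
$$
F\le\bar F\le e^{\eta}P(x)
\tag{2.1}
$$
with a known constant $\bar F$ and small $\eta$. This gives $\mathbb E^L[F^2]\le e^\eta P(x)^2$. It also gives $L\ge e^{-\eta}L_x^*$, so the total variation distance is at most $\eta$. Finally, a sample from $L$ accepted with probability $F/\bar F$ has exactly the law $L_x^*$, and the acceptance rate is at least $e^{-\eta}$.

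### 2.2. Importance sampling estimator for $P(x)$

The spectral edges are
$$
x_\pm=p^{-2}\Big(\sqrt{p_1(p-n)}\pm\sqrt{np_2}\Big)^2 .
$$
We measure the depth of the wall by
$$
N(x)=\frac{p\,(x_+-x)^{3/2}\,\big(x_+-\min(x,x_-)\big)^{1/2}}{x(1-x)},\qquad 0<x<x_+,
$$
and set $N(x)=0$ for $x\ge x_+$. On $(0,x_+)$ this function decreases from $\infty$ to $0$.

**Quantities depending on the wall.** Let
$$
a(z)=z(1-z),\qquad \alpha=\frac{p_1-n}{p},\qquad\gamma=\frac{p_2-n}{p},\qquad b(z)=\frac p2\big(\gamma z-\alpha(1-z)\big),\qquad z_0=1-\gamma .
$$
Note that $pz_0=p_1+n\ge2n$. For $0\le x<x_+$, let $z_*$ be the unique solution in $[z_0,1)$ of
$$
\frac{x\alpha^2}{z^2}+\frac{(1-x)\gamma^2}{(1-z)^2}=1,
\tag{2.2}
$$
with $z_*=1$ if $\gamma=0$. Set
$$
l=\frac{x\alpha^2}{z_*^2},\qquad d=z_*-x,\qquad\varepsilon=\frac{x}{z_*},\qquad\tau=\frac{d}{z_*-l},
$$
$$
A=z_*(1-x),\qquad D_*=\frac{p}{\sqrt\tau},\qquad H=\frac{d^2D_*}{A},\qquad a_0=a(x)+d^2,\qquad a_1=a(z_*),
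$$
and
$$
\bar R_0=\frac{\theta-1}{2\theta}(\tau-\sqrt\tau),\qquad
\bar R_1=\frac{\theta-1}{16\theta}(1-\tau)(1-4\sqrt\tau+7\tau),\qquad
\bar Q=-\frac{(1-\tau)^2}{16\theta}.
$$
For $z\notin[l,x]$, with the square root tending to $1$ at infinity, define
$$
Y(z)=\frac p2(z_*-z)\sqrt{\frac{z-l}{z-x}},\qquad \bar S(z)=\frac{Y(z)+b(z)}{a(z)} .
$$

**Quantities depending on the configuration.** For $\lambda\in[0,x]^n$, put
$$
S(z)=\sum_{i=1}^n\frac1{z-\lambda_i},\qquad U=aS-b,\qquad G=U+Y,\qquad Z(z)=(z-x)\big(S(z)-\bar S(z)\big).
$$
By Lemma 2 below, $G$ has exactly one zero $w=w(\lambda)$ in $(x,\infty)$. Define vector fields $\xi^z$ and $\chi^z$ by
$$
\xi_i^z=\frac{a(\lambda_i)}{a(x)}\,\frac{z-x}{z-\lambda_i},\qquad
\chi^z=\frac{a(x)\,(\xi^z-\xi^w)}{\theta\,G(z)}.
\tag{2.3}
$$
The singularity at $z=w$ is removable. For $0\le j\le3$, write
$$
Z_j=d^{\,j}\,\partial_z^jZ(z_*),\qquad \chi^{(j)}=d^{\,j}\,\partial_z^j\chi^z\big|_{z=z_*},\qquad X=\varepsilon^{-1}(Z_0,Z_1,Z_2,Z_3).
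$$

**The flow.** Fix a sufficiently large absolute constant $\kappa$, chosen in Section 5.1. Let
$$
v^0=\xi^{z_*}-\frac{\theta a_1(Z_0-\bar R_0)\chi^{(0)}+(\theta-1)\big(a_1\chi^{(1)}-a_0\chi^{(0)}\big)}{d\,a(x)},
\tag{2.4}
$$
$$
\zeta=\varepsilon^{-2}\sum_{j=0}^3Z_j\chi^{(j)},\qquad v_x=v^0-\frac{\kappa\theta\sigma}{dH}\,\zeta .
\tag{2.5}
$$
The field $\xi^{z_*}$ moves the limiting density correctly. The correction in (2.4) cancels the leading fluctuations of the weight. The term in $\zeta$ makes the remaining error one-sided.

Let $q=n-1+2/\beta$ and draw $\mu\sim\mathcal J_n(p_1,q)$. Solve
$$
\lambda'(s)=v_s(\lambda(s)),\quad 0<s\le x,\qquad \lim_{s\downarrow0}\lambda(s)/s=\mu,
\tag{2.6}
$$
where $v_s$ is built with the wall at $s$. Let $L_x$ be the law of $\lambda(x)$.

For a vector field $v$, write $\mathcal Av=\operatorname{div}(fv)/f$. By Lemma 3, the importance sampling estimator associated with $L_x$ is
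$$
F=\frac{C_n^{p_1,p_2}}{C_n^{p_1,q}}\;x^{\theta np_1}\exp\int_0^x\Big(\mathcal Av_s(\lambda(s))-\frac{\theta np_1}{s}\Big)\mathrm ds .
\tag{2.7}
$$
Let $\Psi(x)$ be the same expression with $\mathcal Av_s(\lambda(s))$ replaced by $\Pi(s)$, where
$$
\Pi(x)=\frac{\theta p^2d^2(x-l)}{4a(x)^2}+\frac{(1-\theta)\,d\,(D_*-p)}{2a(x)}+\frac{\theta a_1(\bar R_0^2-\bar Q)-(\theta-1)(a_1\bar R_1-a_0\bar R_0)}{d\,a(x)} .
\tag{2.8}
$$
Finally, set
$$
\bar F=\Psi(x)\exp\Big(\kappa^2B\int_0^x\frac{\mathrm ds}{d(s)H(s)}\Big).
$$

In counting operations, we charge unit cost for real arithmetic, comparisons, square roots, and one Beta or exponential variable.

**Theorem 1.** *Let $\beta>0$, $n\ge1$, $p_1,p_2\ge n$ and $0<x<1$.*

1. *If $N(x)\ge1$, then for every $\mu\in[0,1]^n$,*
$$
F\le\bar F\le e^{CB/N(x)}P(x).
$$

2. *If $P(x)<c_\beta$, then $N(x)\ge1$, and each of*
$$
\sup\frac{\mathrm dL_x^*}{\mathrm dL_x}-1,\qquad \frac{\operatorname{Var}F}{P(x)^2},\qquad \sup_E|L_x(E)-L_x^*(E)|
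$$
*is at most $C_\beta/\sqrt{\log(1/P(x))}$.*

3. *For every $x\in(0,1)$, Algorithm 2 below defines a spectrum with exactly the law $L_x^*$. For every $m\ge1$, this spectrum can be computed to accuracy $2^{-m}x$ with an expected number of operations at most*
$$
C_\beta\,n\,(m+\log p)^{C}.
$$

The proof also gives an approximation of the tail probability.

**Corollary 2.** *If $\beta>0$, $p_1,p_2\ge n\ge1$ and $N(x)\ge1$, then $|\log P(x)-\log\Psi(x)|\le CB/N(x)$.*

**Remark 3.** The condition $N(x)\ge1$ reaches the fluctuation scale of $\lambda_{(n)}$.

- If $p_1\asymp p_2-n\asymp n$ and $x=x_+-tn^{-2/3}\ge x_+/2$, then $N\asymp t^{3/2}$.
- If $p_1\asymp p_2=n$ and $x\ge1/2$, then $N\asymp n\sqrt{1-x}$.
- In the ultra-high dimensional setting $n\ll p_1\ll p_2$ of [18], take $x=up_1/p$ with $u\in(0,1)$ fixed. Then $N$ has order $p_1$, and the error vanishes whenever $\beta+\beta^{-2}\ll p_1$.

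**Remark 4.** Several ingredients are known. Weights of the form (2.7) are standard for flows [22]. Normalizing at a vanishing wall goes back to [9] and is used in [15]. Evaluating the loop equation at the zero $z_*$ of its linear coefficient appears in [10]. Factoring that equation through its two roots is the basis of local laws such as [7].

The new step is the use of the random zero $w$ in (2.3). It turns moment estimates into inequalities valid for all configurations, which can then be built into the flow.

As a check on (2.8), near a soft edge its last term is asymptotic to $(3-\theta-1/\theta)/(8(x_+-x))$. This agrees with the power in the Tracy–Widom left tail [5, 10, 15].

**Remark 5 (Smallest eigenvalue).** The reflection $\lambda\mapsto1-\lambda$ exchanges $p_1$ and $p_2$. Theorem 1 therefore also applies to the event that the smallest eigenvalue exceeds a given level.

Section 3 gives the algorithms and Section 4 states the lemmas. Theorem 1 and Corollary 2 are proved in Section 5, and the lemmas in Section 6.

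## 3. Simulation algorithms

We use two published results.

- For $p_1,p_2>n-1$, the ensemble $\mathcal J_n(p_1,p_2)$ is the spectrum of a symmetric tridiagonal matrix built in $O(n)$ operations from $2n-1$ independent Beta variables [14].
- All eigenvalues of a symmetric tridiagonal matrix of norm at most $1$ can be found to accuracy $2^{-m}$ in $Cn(m+\log n)^C$ operations [4].

The flow commutes with permutations, so the ordering of the eigenvalues plays no role. Define
$$
h_s=\Pi(s)+\frac{\kappa^2B}{d(s)H(s)}-\mathcal Av_s,\qquad T(s)=\int_0^sh_u(\lambda(u))\,\mathrm du .
$$
Then $F=\bar Fe^{-T(x)}$. We will prove that $h_s\ge0$ when $N(s)\ge1$.

**Algorithm 1** (sampling under $L_x$, for $N(x)\ge1$).

1. Draw $\mu\sim\mathcal J_n(p_1,q)$ from the tridiagonal model.
2. Integrate (2.6), together with $T$, from $0$ to $x$.
3. Return $\lambda(x)$ and $F=\bar Fe^{-T(x)}$.

**Algorithm 2** (sampling under $L_x^*$).

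1. If $N(x)<1$, draw tridiagonal matrices $J$ for $\mathcal J_n(p_1,p_2)$ until $xI-J$ is positive definite. Return the spectrum of $J$.
2. Otherwise, draw $\mu$ as in Algorithm 1 and an independent standard exponential variable $\mathcal E$.
3. Integrate (2.6) and $T$. If $T$ exceeds $\mathcal E$ before time $x$, go back to step 2.
4. Return $\lambda(x)$.

Although $\mathcal Av_s$ contains a sum over pairs, formulas (4.3), (4.4) and (4.5) reduce it to finitely many single sums. Once $z_*$ and $w$ are known, evaluating $v_s$ and $h_s$ takes $O(n)$ operations.

The results here are theoretical. We have not evaluated $\kappa$ numerically and we report no experiments. The estimator (2.7) is unbiased for every $\kappa$, whereas our proofs of the bounds and of the exactness of Algorithm 2 require $\kappa$ to be large enough.

## 4. Technical lemmas

Put
$$
\Delta(z)=b(z)^2-n(p-n)a(z)=\frac{p^2}4(z-x_-)(z-x_+),\qquad K(z)=\sum_i\frac{a(\lambda_i)}{(z-\lambda_i)^2}.
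$$
We often use the elementary relations
$$
d\le A=a(x)/\varepsilon,\qquad a_1\le A,\qquad a_0\le2A,\qquad 1-\tau\le\varepsilon .
$$
The first lemma describes the constrained equilibrium measure of [20, 23], with uniform estimates.

**Lemma 1.** *Let $0<x<x_+$.*

*(i) The function $z_*$ is analytic on $[0,x_+)$, and*
$$
z_0\le z_*\le x_+\le2z_0,\qquad \tfrac12(x_+-x)\le d\le x_+-x,\qquad H\asymp\varepsilon N(x).
$$

*(ii) We have $\bar S(z)=\int\rho(\mathrm dy)/(z-y)$ for a positive measure $\rho$ of mass $n$ on $[l,x]$. Moreover,*
$$
(z-x)\frac{Y(z)^2-\Delta(z)}{a(z)}=\frac{p^2d^2(x-l)}{4a(x)}.
$$

*(iii) If $N(x)\ge1$, then $H\ge c$, $d\ge cp^{-4}$, and*
$$
\int_0^x\frac{\mathrm ds}{d(s)H(s)}\le\frac C{N(x)}.
$$

Let $\nu(\mathrm dy)=a(y)\big(\sum_i\delta_{\lambda_i}+\rho\big)(\mathrm dy)$ and
$$
D(z,u)=p+\int\frac{\nu(\mathrm dy)}{(z-y)(u-y)}.
$$

**Lemma 2.** *Let $0<x<x_+$ and $\lambda\in[0,x]^n$. Then*
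$$
U'=-K-\frac p2,\qquad G(z)-G(u)=-(z-u)D(z,u),\qquad D(z_*,z_*)\ge \frac{D_*}2 .
\tag{4.1}
$$
*The function $G$ has a unique zero $w>x$. It is analytic in $\lambda$ and satisfies $z_0\le w\le\min(1,3z_0)$.*

We say that a field on $[0,x]^n$ has *speed* $u$ if $v_i=V(\lambda_i,\lambda)$, where $V$ is smooth on the closed cube, $V(0,\cdot)=0$ and $V(x,\cdot)=u$. The fields $\xi^z$, $v^0$ and $v_x$ have speed $1$, and $\chi^z$ and $\zeta$ have speed $0$.

**Lemma 3.** *Let $0<x<1$. A field of speed $u$ satisfies $\mathbb E_x\mathcal Av=uP'(x)/P(x)$. For fixed $z\notin[0,x]$,*
$$
\mathcal A\xi^z=\frac{z-x}{a(x)}\Big[\theta\,\frac{U(z)^2-\Delta(z)}{a(z)}+(1-\theta)K(z)\Big].
\tag{4.2}
$$
*Suppose now that $x<x_+$. Then*
$$
\mathcal A\xi^z=\frac{\theta p^2d^2(x-l)}{4a(x)^2}+\frac{\theta Z(z)G(z)+(1-\theta)(z-x)K(z)}{a(x)}.
\tag{4.3}
$$
*In the variables $\lambda/s$, both equation (2.6) and $h_s$ are analytic up to $s=0$. The map $\mu\mapsto\lambda(x)$ is a diffeomorphism from $[0,1]^n$ onto $[0,x]^n$, and its importance weight is (2.7).*

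The next two lemmas are the core of the argument. Write
$$
\omega_i=\frac{a(\lambda_i)}{(z-\lambda_i)(w-\lambda_i)D(z,w)},\qquad t_i(z)=\frac{z-x}{z-\lambda_i},
$$
so that $\chi_i^z=-\theta^{-1}\omega_i(x-\lambda_i)$. Also put
$$
I_i=\omega_i\big(2-t_i(z)-t_i(w)\big)+\frac{(x-\lambda_i)a'(\lambda_i)}{(z-\lambda_i)(w-\lambda_i)D(z,w)},
$$
$$
J_i=\frac{(x-\lambda_i)\,a(w)}{(w-\lambda_i)^2D(w,w)}\Big(\frac1{w-\lambda_i}+\frac{\partial_wD(z,w)}{D(z,w)}\Big).
$$

**Lemma 4.** *Let $N(x)\ge1$ and $\lambda\in[0,x]^n$. For $z,u$ within distance $d/2$ of $z_*$, we have $\mathcal A\chi^z=Z(z)+R(z)$, where*
$$
R(z)=\frac{\theta-1}\theta\sum_i\omega_i\big(1-t_i(z)-t_i(w)\big)+\frac1\theta\sum_i\omega_i(I_i+J_i),
\tag{4.4}
$$
*and*
$$
\chi^z\cdot\nabla Z(u)=-\frac1\theta\sum_i\omega_i\,t_i(u)\big(1-t_i(u)\big).
\tag{4.5}
$$
*With $R_j=d^{\,j}\partial_z^jR(z_*)$, for $0\le j\le3$,*
$$
\mathcal A\chi^{(j)}=Z_j+R_j,\qquad |R_j|\le C\sigma\varepsilon,\qquad|\chi^{(j)}\cdot\nabla Z_j|\le C\sigma\varepsilon^2 .
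$$

**Lemma 5.** *Let $N(x)\ge1$, $\lambda\in[0,x]^n$ and $Q=\chi^{(0)}\cdot\nabla Z_0$. Then*
$$
|R_0-\bar R_0|+|R_1-\bar R_1|+|Q-\bar Q|\le\frac{C\sigma\varepsilon\,(1+|X|)}H .
$$

The following lemma will show that the event is not rare when $N(x)\le1$. Write $\operatorname{logit}x=\log(x/(1-x))$.

**Lemma 6.** *The function $\log P$ is concave in $\operatorname{logit}x$. If $N(x_0)=1$, there is $x_1\in[x_0,1)$ such that*
$$
P(x_1)\ge\frac12,\qquad \operatorname{logit}x_1-\operatorname{logit}x_0\le C_\beta\,\frac{x_+-x_0}{a(x_0)}.
$$

The last lemma controls the numerical integration. Put $W=1+\varepsilon|X|/H$.

**Lemma 7.** *Let $x=0$ or $N(x)\ge1$, and let $\mu^0\in[0,1]^n$. Evaluate $d$ and $W$ at the wall $x$ and the configuration $x\mu^0$. On the complex polydisc*
$$
|s-x|\le c_\beta W^{-C}d,\qquad \max_i|\mu_i-\mu_i^0|\le c_\beta W^{-C}d/z_0,
$$
*the functions $(v_{s,i}(s\mu)-\mu_i)/s$ and $h_s(s\mu)$ are holomorphic. They are bounded by $C_\beta W^{C}/z_0$ and $C_\beta p^C$, respectively. On the real part of the polydisc, $d$ and $W$ change by bounded factors.*

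## 5. Proof of Theorem 1

### 5.1. Proof of the first assertion and of Corollary 2

Fix a wall with $N(x)\ge1$. Since $U=Y+aZ/(z-x)$, $Y(z_*)=0$ and $Y'(z_*)=-D_*/2$, we have
$$
G(z_*)=\frac{a_1Z_0}{d},\qquad K(z_*)=\frac{D_*-p}2-\frac{a_1Z_1-a_0Z_0}{d^2}.
$$
By (4.3), $\mathcal A\xi^{z_*}$ is the sum of the first two terms of (2.8) and
$$
\frac{\theta a_1Z_0^2+(\theta-1)(a_1Z_1-a_0Z_0)}{d\,a(x)}.
$$
The product rule $\mathcal A(gv)=g\mathcal Av+v\cdot\nabla g$ and Lemma 4 give
$$
\mathcal A\big[(Z_0-\bar R_0)\chi^{(0)}\big]=Z_0^2-\bar R_0^2+(Z_0-\bar R_0)(R_0-\bar R_0)+Q .
$$
Substituting in (2.4), we obtain
$$
\Pi-\mathcal Av^0=\frac{\theta a_1\big[(Z_0-\bar R_0)(R_0-\bar R_0)+Q-\bar Q\big]+(\theta-1)\big[a_1(R_1-\bar R_1)-a_0(R_0-\bar R_0)\big]}{d\,a(x)}.
$$
Here $a_0,a_1\le2a(x)/\varepsilon$, $|\theta-1|\le\theta\sigma$ and $|Z_0-\bar R_0|\le|X|+\sigma$. Lemma 5 therefore yields an absolute constant $C_0$ such that
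$$
|\mathcal Av^0-\Pi|\le\frac{C_0\theta\sigma}{dH}\big(\sigma^2+|X|^2\big).
\tag{5.1}
$$

Lemma 4 also gives an absolute constant $C_1$ such that
$$
\mathcal A\zeta=\varepsilon^{-2}\sum_{j=0}^3\big(Z_j^2+Z_jR_j+\chi^{(j)}\cdot\nabla Z_j\big)\ge\tfrac12|X|^2-C_1\sigma^2 .
\tag{5.2}
$$
Choose $\kappa\ge2C_0$ with $\kappa^2\ge C_0+C_1\kappa$. In (2.5), the term $|X|^2$ from (5.2) then absorbs the one from (5.1). Hence, at every configuration,
$$
\mathcal Av_x\le\Pi(x)+\frac{\kappa^2B}{dH}.
\tag{5.3}
$$
Since $N$ is decreasing, this holds along the whole flow. Thus $h_s\ge0$ and $F\le\bar F$.

To compare $\bar F$ with $P(x)$, apply Lemma 3 to the speed-zero field $Z_j^{2k-1}\chi^{(j)}$. This gives
$$
\mathbb E_xX_j^{2k}\le C\sigma\,\mathbb E_x|X_j|^{2k-1}+Ck\sigma\,\mathbb E_xX_j^{2k-2}.
$$
By Hölder's inequality,
$$
\big(\mathbb E_x|X|^{2k}\big)^{1/(2k)}\le C\sigma\sqrt k,\qquad k\ge1.
\tag{5.4}
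$$
Since $P'/P=\mathbb E_x\mathcal Av^0$, inequalities (5.1) and (5.4) imply
$$
\Big|\frac{P'(x)}{P(x)}-\Pi(x)\Big|\le\frac{CB}{dH}.
\tag{5.5}
$$

The substitution $\lambda=s\mu$ in (1.1) shows that
$$
P(s)\sim \frac{C_n^{p_1,p_2}}{C_n^{p_1,q}}\,s^{\theta np_1}\qquad(s\downarrow0).
$$
Thus $P(s)/\Psi(s)\to1$. Integrating (5.5) and using Lemma 1(iii) proves Corollary 2. The same integral bounds $\log(\bar F/\Psi)$, so $\bar F\le e^{CB/N(x)}P(x)$. ∎

### 5.2. Proof of the second assertion

Suppose $N(s)\ge1$. Lemma 1 gives $N\asymp d^2D_*/a(s)$. The three terms of (2.8) are therefore bounded by $C_\beta N^2/d$, $C_\beta N/d$ and $C_\beta/d$, where the last bound uses $1-\tau\le\varepsilon$. With (5.5) and $H\ge c$, this gives
$$
\frac{P'(s)}{P(s)}\le C_\beta\frac{N(s)^2}{x_+-s}.
\tag{5.6}
$$

Let $N(x_0)=1$. By (5.6), the slope of $\log P$ in the variable $\operatorname{logit}x$ is at most $C_\beta a(x_0)/(x_+-x_0)$ at $x_0$. Lemma 6 then gives $\log P(x_1)-\log P(x_0)\le C_\beta$. Hence, for some $c_\beta\in(0,1/2)$,
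$$
P(x)\ge c_\beta\qquad\text{whenever }N(x)\le1.
\tag{5.7}
$$

The right side of (5.6) is decreasing in $s$. Integrating from $x$ to $x_0$ gives
$$
\log(1/P(x))\le C_\beta N(x)^2\qquad\text{whenever }N(x)\ge1.
$$
If $P(x)<c_\beta$, then $N(x)\ge1$ by (5.7), and
$$
e^{CB/N(x)}-1\le \frac{C_\beta}{N(x)}\le\frac{C_\beta}{\sqrt{\log(1/P(x))}}.
$$
The assertion now follows from the consequences of (2.1). ∎

### 5.3. Proof of the third assertion

Suppose $N(x)<1$. By (5.7), the expected number of trials is at most $1/c_\beta$. Each test of positive definiteness takes $O(n)$ operations. We also have $x\ge x_+/2\ge1/p$, as shown at the start of the proof of Lemma 6. The eigenvalues can therefore be computed to the stated accuracy within the stated cost.

Now suppose $N(x)\ge1$. The function $T$ is nondecreasing by (5.3), so a trial is accepted with conditional probability $e^{-T(x)}=F/\bar F$. The output has law $L_x^*$, and the expected number of trials is at most $e^{CB}$. By Wald's identity, it suffices to bound the expected cost of one trial.

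**Cost of a step.** We integrate in the variables $\lambda/s$ by Taylor's method. By Lemma 7 and Picard iteration in the supremum norm, the solution through a given state is holomorphic in a time disc of radius $c_\beta W^{-C}d$. Take a step equal to a small fixed fraction of this radius, and project the result onto the cube.

Taylor polynomials of degree $k$ then have error at most $C_\beta p^C2^{-k}$. Their coefficients are obtained in $Cnk^C$ operations by power series arithmetic in the explicit formulas. The roots $z_*$ and $w$ are found by bisection, to $C(k+\log p)+C_\beta$ digits.

By Cauchy's estimates, each step amplifies an error in the state by a bounded factor. If $\mathcal N$ steps are needed, a working precision of $m+C_\beta(\mathcal N+\log p)$ digits therefore gives $m$ correct digits of $\lambda/s$ and $T$. We find this precision by doubling, with the same random input, and abandon a run when its error bound becomes too large. The cost is at most $C_\beta n(m+\mathcal N+\log p)^C$.

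**Number of steps.** We stop as soon as the computed value and its error bound certify that $T>\mathcal E$. Hence
$$
\mathcal N\le2+C_\beta\int_0^x\mathbf 1_{\{T(s)\le\mathcal E+1\}}\,W(s)^C\,\frac{\mathrm ds}{d(s)}.
$$
The weight at time $s$ is proportional to $e^{-T(s)}$, and $\mathbb Ee^{-T(s)}\le1$. So for every $g\ge0$,
$$
\mathbb E\big[\mathbf 1_{\{T(s)\le\mathcal E+1\}}g(\lambda(s))\big]\le e\,\mathbb E\big[e^{-T(s)}g(\lambda(s))\big]\le e\,\mathbb E_sg .
$$
By (5.4) and $H\ge c$, every fixed moment of $W$ under $\mathbb E_s$ is bounded in terms of $\beta$. Lemma 1 gives $\int_0^x\mathrm ds/d(s)\le C\log p$. By Minkowski's inequality, every fixed moment of $\mathcal N/\log p$ is bounded in terms of $\beta$.

**The final comparison.** If the comparison of $T(x)$ with $\mathcal E$ is undecided, we increase the precision. Since $\mathcal E$ is independent of $\mu$,
$$
\mathbb P\big(|T(x)-\mathcal E|\le2^{-j}\big)\le2^{1-j}.
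$$
The number of extra digits thus has bounded moments, and almost surely the decision is the exact one. Taking expectations in the cost bound completes the proof. ∎

## 6. Proof of technical lemmas

### Proof of Lemma 1

(i) The edges are the roots of $\alpha^2(1-x)+\gamma^2x=x(1-x)$. In particular $x_-x_+=\alpha^2$, so $x_-\le\alpha<z_0$.

Suppose $\gamma>0$. The left side of (2.2) is convex in $z$ and tends to infinity at $1$. For $x>0$ it is less than $1$ at $z_0$. The root $z_*$ is therefore unique and simple. The root $z_*(0)=z_0$ is also simple, so $z_*$ is analytic.

We have $z_0<x_+$, because $\alpha^2/z_0+\gamma^2/(1-z_0)<1$. It follows that $z_*=x$ exactly when $x=x_+$, and so $d>0$ on $[0,x_+)$. Differentiating (2.2) gives
$$
z_*'=\frac{a(z_*)(x-l)}{2a(x)(z_*-l)}\in\Big[0,\frac12\Big],\qquad
l'=\frac lx\Big(1-\frac{(1-z_*)(x-l)}{(1-x)(z_*-l)}\Big)\in[0,1].
\tag{6.1}
$$
These formulas also hold when $\gamma=0$, where $z_*=x_+=1$.

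At $x=x_+$ we have $z_*=x_+$ and $l=x_-$. Integrating (6.1) from there gives the bounds on $z_*$ and $d$. It also gives
$$
z_*-l\asymp x_+-l\asymp x_+-\min(x,x_-),
$$
and hence $H\asymp\varepsilon N$.

(ii) By (2.2), $Y+b$ vanishes at $0$ and $1$. Thus $\bar S$ is holomorphic off $[l,x]$, and $\bar S\sim n/z$ at infinity. Its singularities at $l$ and $x$ are at worst inverse square roots. Cauchy's formula gives the representation, with
$$
\rho(\mathrm dy)=\frac{p\,(z_*-y)}{2\pi a(y)}\sqrt{\frac{y-l}{x-y}}\;\mathrm dy .
$$
The function $(z-x)(Y^2-\Delta)$ is a polynomial of degree at most two that vanishes at $0$ and $1$. It is therefore a multiple of $a(z)$, and the multiple is found by setting $z=x$.

(iii) If $x\le x_+/2$, then $d\ge x_+/4\ge1/(2p)$ and $H\ge pd^2/z_*\ge1/8$. If $x\ge x_+/2$, then $H\asymp N\ge1$. In this case $1\le N\le p(x_+-x)^{1/2}/x$ and $x\ge1/p$, so $x_+-x\ge p^{-4}$.

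For the integral, (i) gives
$$
\frac1{d(s)H(s)}\asymp\frac{x_+}{p}\cdot\frac{1-s}{(x_+-s)\,(x_+-\min(s,x_-))^{1/2}}\cdot(x_+-s)^{-3/2}.
$$
The middle factor is nondecreasing in $s$, and
$$
\int_0^x(x_+-s)^{-3/2}\,\mathrm ds\le\frac{2x}{x_+}(x_+-x)^{-1/2}.
$$
The bound follows. ∎

### Proof of Lemma 2

The identity
$$
\frac{a(y)}{z-y}=\frac{a(z)}{z-y}+y+z-1
\tag{6.2}
$$
shows that
$$
U(z)=\sum_i\frac{a(\lambda_i)}{z-\lambda_i}-\frac p2z+\text{const},\qquad
Y(z)=\int\frac{a(y)\rho(\mathrm dy)}{z-y}-\frac p2z+\text{const}.
\tag{6.3}
$$
Together with $Y'(z_*)=-D_*/2$, this proves (4.1).

In particular, $G'<0$ on $(x,\infty)$. Since $G(x+)=\infty$ and $G(1)=-2b(1)\le0$, there is a unique zero $w\le1$. It is analytic by the implicit function theorem.

On $(x,1]$, both $S$ and $\bar S$ lie between $n/z$ and $n/(z-x)$. Therefore
$$
p(z_0-z)\le G(z)\le p(z_0-z)+\frac{2nx}{z-x}.
$$
The first inequality gives $w\ge z_0$. Since $x\le2z_0$ and $pz_0\ge2n$, the second gives $w\le3z_0$. ∎

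### Proof of Lemma 3

For a field with a speed,
$$
\mathcal Av=\sum_i\partial_iv_i+\theta\sum_{i\ne j}\frac{v_i-v_j}{\lambda_i-\lambda_j}+\sum_iv_i\Big(\frac{r_1-1}{\lambda_i}-\frac{r_2-1}{1-\lambda_i}\Big)
$$
is smooth on the closed cube. The flow of a family $v_s$ of speed $1$ maps $[0,x]^n$ onto $[0,s]^n$, and it preserves faces and diagonals. Away from these, Liouville's formula gives
$$
\frac{\mathrm d}{\mathrm ds}\log\Big[f(\lambda(s))\det\frac{\partial\lambda(s)}{\partial\lambda(x)}\Big]=\mathcal Av_s(\lambda(s)).
\tag{6.4}
$$
Hence $P(s)/P(x)=\mathbb E_x\exp\int_x^s\mathcal Av_u\,\mathrm du$, and so $P'/P=\mathbb E_x\mathcal Av_x$. Any field of speed $1$ extends to such a family by dilation. Other speeds follow by linearity.

For the field $a(\lambda_i)/(z-\lambda_i)$, identity (6.2) shows that the three sums in $\mathcal Av$ equal
$$
n-aS',\qquad \theta\big[a(S^2+S')+n(n-1)\big],\qquad (r_1-1)\big((1-z)S+n\big)-(r_2-1)(zS-n).
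$$
Since $-aS'=K+a'S+n$, their total is
$$
\theta\big[aS^2-2bS+n(p-n)\big]+(1-\theta)K .
$$
This proves (4.2). Formula (4.3) follows from Lemma 1(ii) and $(z-x)(U^2-Y^2)/a=ZG$.

With $\lambda=s\mu$, equation (2.6) becomes $\mu_i'=(v_{s,i}-\mu_i)/s$. At $s=0$ we have $G(z)=p(z_0-z)$, so $w$ is analytic in $(s,\mu)$ there. The definitions give
$$
\xi_i^{z_*}=\mu_i+O(s),\qquad Z_j=O(s),\qquad\chi^{(j)}=O(s^2),\qquad 1-\tau=O(s),
$$
and all these functions are analytic. Thus $(v_{s,i}-\mu_i)/s$ is analytic at $s=0$. It vanishes when $\mu_i\in\{0,1\}$, so it generates diffeomorphisms of $[0,1]^n$.

Finally,
$$
s^nf(s\mu)=\frac{C_n^{p_1,p_2}}{C_n^{p_1,q}}\,s^{\theta np_1}f_n^{p_1,q}(\mu)\prod_i(1-s\mu_i)^{r_2-1}.
$$
With (6.4), this shows that $\mathcal Av_s-\theta np_1/s$ is analytic at $0$ and that the weight is (2.7). The function $\Pi$ has a simple pole at $0$ with residue $\theta p^2(z_0^2-\alpha^2)/4=\theta np_1$. So $h_s$ is analytic there too. ∎

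### Proof of Lemma 4

First hold the numbers $w$ and $D(z,w)$ fixed when applying $\mathcal A$. By (4.3) and $G(w)=0$, the result is
$$
Z(z)+\frac{1-\theta}{\theta}\cdot\frac{(z-x)K(z)-(w-x)K(w)}{G(z)}.
$$
Since $G(z)=-(z-w)D(z,w)$, the second term is the first sum in (4.4).

The explicit dependence of $D$ on $\lambda_i$ contributes $\theta^{-1}\omega_iI_i$. Implicit differentiation gives
$$
\partial_iw=\frac{a(w)}{(w-\lambda_i)^2D(w,w)},
$$
and the dependence through $w$ contributes $\theta^{-1}\omega_iJ_i$. This proves (4.4). Formula (4.5) follows by differentiating $Z(u)$.

We now bound these sums. For $|z-z_*|\le d/2$ and $y\le x$,
$$
|z-y|\asymp z_*-y,\qquad \operatorname{Re}\frac1{z-y}\ge\frac2{3(z_*-y)}.
$$
Hence $|D(z,w)|\ge\frac23D(z_*,w)$ and $\sum_i|\omega_i|\le3$. If $\varepsilon\le1/4$, then $x\le z_0/2$, so $\sum_i|\omega_i|\le Cnx/(pz_0^2)$. In both cases,
$$
\sum_i|\omega_i|\le C\varepsilon .
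\tag{6.5}
$$
Also $|t_i(u)|\le3$, $|1-t_i(u)|\le2\varepsilon$ and $0\le t_i(w)\le1$. Thus (4.5) is $O(\sigma\varepsilon^2)$. To obtain $|R(z)|\le C\sigma\varepsilon$, it remains to show that $I_i$ and $J_i$ are bounded.

By Lemmas 1 and 2, $a(w)\le3A$, and each eigenvalue falls into one of two cases:
$$
\begin{aligned}
\lambda_i\ge z_0/2:&\quad a(w)\le6a(\lambda_i),\quad A\le4a(\lambda_i),\quad x-\lambda_i\le4a(\lambda_i);\\
\lambda_i<z_0/2:&\quad w-\lambda_i\ge z_0/2,\quad z_*-\lambda_i\ge z_0/2 .
\end{aligned}
\tag{6.6}
$$
For real arguments $D\ge p\ge2/z_0$. It follows that
$$
|I_i|\le6|\omega_i|+\frac{C}{z_0D(z_*,w)}\le C,\qquad 0\le\partial_iw\le6 .
\tag{6.7}
$$

Next, $|\partial_wD(z,w)|\le2D(w,w)/d$, so
$$
|J_i|\le\partial_iw+\frac{3a(w)}{d\,(w-\lambda_i)D(z_*,w)}.
\tag{6.8}
$$
Suppose $w-\lambda_i\ge d/4$. For $y\le x$,
$$
\frac{w-\lambda_i}{w-y}\ge\frac{d/4}{d/4+x-y}\ge\frac d{4(z_*-y)}.
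$$
Hence $(w-\lambda_i)D(z_*,w)\ge dD_*/8$, and the last term of (6.8) is at most $C/H\le C$.

Suppose instead $w-\lambda_i<d/4$. Then $\lambda_i\ge z_0/2$ and $z_*-\lambda_i\le5d/4$. Keeping only the $i$-th atom of $\nu$ gives
$$
d\,(w-\lambda_i)D(z_*,w)\ge\tfrac45a(\lambda_i),
$$
and (6.6) bounds the last term of (6.8).

The bounds on the derivatives at $z_*$ follow from Cauchy's estimates in $z$ and $u$. ∎

### Proof of Lemma 5

Put $\delta=\varepsilon|X|/H$. We must bound the three differences by $C\sigma(\delta+\varepsilon/H)$. All six quantities are $O(\sigma)$, so we may assume that $\delta$ is below a small absolute constant.

For $k=0,1,2$, let
$$
u_k=\frac1{D_*}\int\frac{a(y)\,d^{\,k}}{(z_*-y)^{k+2}}\,\rho(\mathrm dy),
$$
and let $\hat u_k$ be the same expression with $\sum_i\delta_{\lambda_i}$ in place of $\rho$. We have
$$
Y(z_*+td)=-\frac{dD_*}2\,t\sqrt{\frac{1+\tau t}{1+t}} .
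$$
Expanding in $t$ and using (6.3) gives
$$
u_0=\frac{1-\sqrt\tau}2,\qquad u_1=\frac{1-\tau}4,\qquad u_2=\frac{(1-\tau)(3+\tau)}{16}.
$$
Differentiating $U-Y=aZ/(z-x)$ up to three times at $z_*$, and using $d\le A$, gives
$$
|\hat u_k-u_k|\le C\delta,\qquad |G(z_*)|\le\delta\,dD_* .
\tag{6.9}
$$
These two bounds hold for every value of $\delta$.

On $[z_*-d/2,z_*+d/2]$ we have $|G'|\ge cD_*$. For small $\delta$, it follows that $|w-z_*|\le C\delta d$. Hence $(w-y)/(z_*-y)=1+O(\delta)$, uniformly in $y\le x$. Each of $D(z_*,z_*)$, $D(z_*,w)$ and $D(w,w)$ then equals $D_*(1+O(\delta))$.

The function $a(y)/(z_*-y)^2$ is increasing on $[0,x]$, so $|\omega_i|\le C/H$. Also $\partial_iw\le C/H$, $w-\lambda_i\ge d/2$ and $H\le2z_0D_*$. Thus (6.7) and (6.8) improve to
$$
|I_i|+|J_i|\le C/H .
$$
By (6.5), the second sum in (4.4) contributes $O(\sigma\varepsilon/H)$. Replacing $w$ by $z_*$ in the first sum costs $O(\sigma\delta)$. Uniformly for $|z-z_*|\le d/2$, we obtain
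$$
R(z)=\frac{\theta-1}\theta\,\Phi(z)+O\big(\sigma(\delta+\varepsilon/H)\big),\qquad
\Phi(z)=\frac1{D(z,z_*)}\sum_i\frac{a(\lambda_i)\big(1-t_i(z)-t_i(z_*)\big)}{(z-\lambda_i)(z_*-\lambda_i)}.
$$

At $z=z_*$ we have $d\,t_i'=t_i(1-t_i)$ and $d\,\partial_zD(z,z_*)=-D_*(\hat u_1+u_1)$. Together with (6.9) and (4.5), this gives
$$
\begin{aligned}
\Phi(z_*)&=u_0-2u_1+O(\delta),\\
d\,\Phi'(z_*)&=3u_2-2u_1+2u_1(u_0-2u_1)+O(\delta),\\
\theta Q&=u_2-u_1+O(\delta).
\end{aligned}
$$
Substituting the values of $u_k$ produces $\bar R_0$, $\bar R_1$ and $\bar Q$. Cauchy's estimate handles the derivative of the error in $R$. ∎

### Proof of Lemma 6

In the coordinates $\phi_i=\operatorname{logit}\lambda_i$, the density is proportional to
$$
\prod_{i<j}\Big|\sinh\frac{\phi_i-\phi_j}2\Big|^\beta\prod_i\lambda_i^{\theta p_1}(1-\lambda_i)^{\theta p_2}.
$$
This is log-concave on the ordered chamber; compare [2]. Marginals of log-concave functions are log-concave [19]. So the density $\varphi$ of $\operatorname{logit}\lambda_{(n)}$ and its distribution function are both log-concave.

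For $x\le x_+/2$ we have $N(x)>px_+^2/(4x)\ge1$. Hence $x_0\ge x_+/2$. Put $\delta_0=x_+-x_0\le x_0$. Let $\eta=\min(\theta,1)/169$, and let $M$ be a large constant depending only on $\beta$.

**Case 1: $1-x_+\ge2M\delta_0$.** Put $x=x_++M\delta_0$ and $y=\sqrt{\Delta(x)}$. Then $1-x_0\le3(1-x)$ and $a(x)\le3Ma(x_0)$. Using $N(x_0)=1$, we get
$$
\operatorname{logit}x-\operatorname{logit}x_0\le\frac{6M\delta_0}{a(x_0)},\qquad y\ge\frac{\sqrt M\,a(x_0)}{2\delta_0},\qquad\frac{y\,(x-x_+)}{a(x)}\ge\frac{\sqrt M}6 .
\tag{6.10}
$$
We claim that $\psi:=(\log\varphi)'(\operatorname{logit}x)\le-\eta y$. Log-concavity then gives
$$
\mathbb P\big(\operatorname{logit}\lambda_{(n)}>\operatorname{logit}x+t\big)\le e^{-\eta yt},
$$
and the choice $t=1/(\eta y)$ proves the lemma in this case.

To prove the claim, pin $\lambda_n=x$ and apply (6.4) to the other $n-1$ variables, moving $\lambda_n$ with the wall. The sums $U$ and $K$ still include $\lambda_n$. Let $g(z)=(z-x)/a(z)$, which is increasing on $(x,1)$. By (4.2), for each fixed $z\in(x,1)$, $\psi$ is the conditional expectation of
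$$
\Xi(z)=\theta g(z)\big(U(z)^2-\Delta(z)\big)+(1-\theta)(z-x)K(z)-\frac{a(x)}{z-x}.
$$

The function $U$ decreases on $(x,1]$ from $\infty$ to $-\sqrt{\Delta(1)}<-y$. So there is a unique $u\in(x,1)$ with $U(u)=-(1-\eta)y$. We may also use the field $\xi^u$. Its dependence on the configuration through $u$ adds to $\Xi(u)$ the term
$$
\frac{a(u)}{|U'(u)|}\sum_{i<n}\frac{a(\lambda_i)(x-\lambda_i)}{(u-\lambda_i)^4}\le\frac1{4g(u)}.
$$

Let $h=\eta(x-x_+)/4$, $z_1=x+h$ and $z_2=x+4h$. On $[x,z_2]$ we have $a\le\frac32a(x)$ and $\Delta\le(1+\eta)^2y^2$. By (6.10), $hy/a(x)$ and $g(z_1)y$ are at least $\eta\sqrt M/36$.

Set $c_j=1/(\theta g(z_j)y)$ if $\theta<1$, and $c_j=0$ otherwise. For large $M$ we have $c_1+c_2<1$. Then $(1-c_1-c_2)\psi$ is at most the conditional expectation of
$$
-\theta\eta\,g(u)y^2-\frac{a(x)}{u-x}+\frac1{4g(u)}+E,
\tag{6.11}
$$
where $E=(1-\theta)(u-x)K(u)-c_1\Xi(z_1)-c_2\Xi(z_2)$.

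We show that $E\le10y$ always, and that $E\le12\eta y$ when $u\le z_1$. This is clear if $\theta\ge1$. If $\theta<1$ and $M$ is large, then
$$
-c_j\Xi(z_j)\le(1+4\eta)y-\frac{U(z_j)^2}y\le(2+4\eta)y-2|U(z_j)| .
$$
Moreover, (6.3) gives
$$
(u-x)K(u)\le
\begin{cases}
2\big(U(u)-U(z_2)\big),&u\le x+2h,\\
2\big(U(z_1)-U(u)\big),&u\ge x+2h.
\end{cases}
$$
Adding these inequalities gives $E\le10y$. If $u\le z_1$, then $U(z_j)\le-(1-\eta)y$ for both $j$, and the same sum gives $E\le12\eta y$.

If $u\le z_1$, the expression (6.11) is therefore at most
$$
-\theta\eta\,g(u)y^2-\frac1{4g(u)}+12\eta y\le-\sqrt{\theta\eta}\,y+12\eta y\le-\eta y .
$$
If $u>z_1$, it is at most
$$
-\theta\eta\,g(z_1)y^2+\frac1{4g(z_1)}+10y,
$$
which is at most $-\eta y$ for large $M$. This proves the claim.

**Case 2: $1-x_+<2M\delta_0$.** Now $1-x_0\le(2M+1)\delta_0$, so $x_0\ge c_\beta$ and $\delta_0/a(x_0)\ge c_\beta$. Also
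$$
1-x_-\le(2M+1)\big(x_+-\min(x_0,x_-)\big).
$$
Thus $N(x_0)=1$ implies $p^2(1-x_0)(1-x_-)\le C_\beta$. On the other hand,
$$
p^2(1-x_+)(1-x_-)=(p_2-n)^2,\qquad p^2(1-x_-)\ge p^2(1-\alpha)\ge2np .
$$
Hence $\theta\le r_2\le C_\beta$ and $1-x_0\le C_\beta/(np)$.

Separate the largest eigenvalue as in [12, 18], and bound $\lambda_{(n)}-\lambda_i$ by $1-\lambda_i$. Formula (1.2) gives, for $t\ge1/2$,
$$
\mathbb P(\lambda_{(n)}>t)\le\frac{\Gamma(\theta)\,\Gamma(\theta p_1+r_2)\,\Gamma(\theta n+r_2)}{\Gamma(\theta p_1)\,\Gamma(\theta n)\,\Gamma(r_2)\,\Gamma(r_2+\theta)}\int_t^1u^{r_1-1}(1-u)^{r_2-1}\,\mathrm du\le C_\beta\big(np(1-t)\big)^{r_2}.
$$
Take $x_1=\max\{x_0,\,1-c_\beta/(np)\}$ with $c_\beta$ small. Then $P(x_1)\ge1/2$ and $\operatorname{logit}x_1-\operatorname{logit}x_0\le C_\beta$. ∎

### Proof of Lemma 7

Write $O^*(u)$ for a quantity bounded by $C_\beta W^Cu$.

**Estimates at the centre.** We first show that
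$$
cW^{-2}d\le w-x\le CW^2d .
\tag{6.12}
$$
Both $U$ and $Y$ are decreasing, so (6.9) gives $|Y(w)|\le|G(z_*)|\le WdD_*$. For $w>z_*$,
$$
|Y(w)|\ge\tfrac12D_*(w-z_*)\sqrt{d/(w-x)},
$$
which proves the upper bound.

For the lower bound, suppose $w-x\le d/4$. Then $x\ge z_0/2$, and
$$
\frac{3pd}8\le Y(w)\le -U(z_*)\le b(z_*)=\frac{pa_1}2\Big(\sqrt{\frac{1-l}{1-x}}-\sqrt{\frac lx}\Big)\le2p(x-l).
$$
Hence $x-l\asymp z_*-l$ and $Y(w)\ge c\,dD_*\sqrt{d/(w-x)}$. This proves (6.12).

By (6.6) and (6.9), we also have
$$
A\sum_i(z_*-\lambda_i)^{-2}\le CD(z_*,z_*)\le CWD_* .
\tag{6.13}
$$

**Complex perturbations.** Let $|s-x|\le\varrho d$ and $|\mu_i-\mu_i^0|\le\varrho d/z_0$. Here $\varrho=c_\beta W^{-k}$, with $k$ a large absolute constant. The first equation in (6.1) can be written
$$
z_*'=\frac{(1-z_*)(z_*-\alpha^2/z_*)}{2(1-s)(z_*-s\alpha^2/z_*^2)}.
$$
Its right side stays bounded when $s$ and $z_*$ move by $cd$. So $z_*$ and $l$ continue holomorphically, and each of $s,z_*,l,\lambda_i$ moves by at most $C\varrho d$.

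Let $\Omega$ be the union of the discs $|z-u|\le(u-x)/2$, over $u$ between the central values of $z_*$ and $w$. On $\Omega$, by (6.12), the ratio $|z-y|/(z_*-y)$ and its inverse are $O^*(1)$ for all $y\le x$. By (6.13) and the formula for $Y$, the functions $U$ and $Y$ change on $\Omega$ by $O^*(\varrho\,dD_*)$.

At the centre, for $|z-w|\le(w-x)/2$,
$$
|G(z)|\ge\tfrac23|z-w|D(w,w),\qquad D(w,w)\ge cW^{-4}D_* .
$$
Rouché's theorem shows that $w$ continues holomorphically and moves by $O^*(\varrho d)$.

Next, write
$$
D(z,w)=\frac p2+\sum_i\frac{a(\lambda_i)}{(z-\lambda_i)(w-\lambda_i)}-\frac{Y(z)-Y(w)}{z-w}.
$$
For $|z-z_*|\le d/4$ or $z=w$, this changes by $O^*(\varrho D_*)$, by (6.13) and Cauchy's estimate. Thus $1/D(z,w)=O^*(1/D_*)$ throughout the polydisc. Since $|a(\lambda_i)/(z_*-\lambda_i)|\le CA/d$, we get
$$
\chi_i^{(j)}=O^*(d/H).
$$

One of the circles $|z-z_*|=d/8$ and $|z-z_*|=d/4$ stays at distance at least $d/16$ from $1$, and there $|a(z)|\ge cA$. From $Z=(z-s)(U-Y)/a$ and Cauchy's estimate, each $Z_j$ changes by $O^*(\varrho H)$. This is at most $cH$ by the choice of $\varrho$. Hence $d$, $H$ and $W$ change by bounded factors.

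**Bounds on the field.** Substitution in (2.4) and (2.5) gives $s^2v_{s,i}=O^*(z_0^2)$. We have $W\le Cp$ and $d\ge cp^{-4}$, so formulas (4.3)–(4.5) likewise give $|s^2h_s|\le C_\beta p^C$.

If $x\ge z_0/4$, the claimed bounds follow at once. Otherwise $d\asymp z_0$, and any singularity at $s=0$ is removable by Lemma 3. Choose a circle about $x$, of radius between $\varrho d/2$ and $\varrho d$, that stays at distance at least $\varrho d/4$ from $0$. The maximum principle gives the bounds inside this circle, at the cost of a further factor $O(\varrho^{-3})$, which is polynomial in $W$. ∎
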